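# MAP Inference for Determinantal Point Processes Beyond One Half: Structure and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP inference for determinantal point processes (DPPs) is a principal application of non-monotone submodular and DR-submodular maximization. For the unconstrained problem of maximizing $\log\det L_S$, the best known ratio has been the $1/2$ of double greedy, which is optimal for general submodular functions.

We show that DPPs are not subject to this barrier. For every positive definite kernel $L$ with $\det L\ge 1$, we obtain a $(4/7-\varepsilon)$-approximation in randomized polynomial time. The same ratio holds over a box for a convex cone of DR-submodular functions that we call *log-stable*. This cone contains the softmax extensions of all strongly Rayleigh distributions with full support, all DR-submodular quadratics, and the mean-field objectives of pairwise log-submodular models. The continuous algorithm uses one gradient and one Hessian, both at the center of the box. Its analysis rests on a second-order local-global relation, proved by comparing the zeros of a stable polynomial along different lines.

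## 1 Introduction

Bian, Levy, Krause and Buhmann [7] developed algorithms for non-monotone DR-submodular maximization. Their leading example was the softmax extension of a DPP, introduced by Gillenwater, Kulesza and Taskar [15]. Their other test problems were quadratic.

The oracle complexity of the general problem is now understood. Over a box the optimal ratio is $1/2$, both for set functions [11, 14] and for continuous functions [8, 21]. Over down-closed convex sets it is a constant $\chi$ [12], which lies between $0.4641$ [1] and $0.4705$ [2].

The hard instances behind these thresholds are built to hide a solution from an oracle. They do not tell us whether the thresholds apply to the objectives that motivated the theory. For a DPP the kernel is given explicitly. Yet, to our knowledge, no ratio above $1/2$ was known for general kernels, even without constraints and with all principal minors at least one.

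We prove that $1/2$ can be exceeded. Our contributions are the following.

- We prove a local-global relation for log-stable functions (Proposition 1). It compares the global optimum with a point chosen from the second-order Taylor model at the center. It involves no smoothness constant, degree or condition number.
- We derive a $(4/7-\varepsilon)$-approximation for log-stable functions over a box (Theorem 1), and for MAP inference in DPPs and strongly Rayleigh distributions (Corollary 1).
- We give two limits. For DPPs with kernels close to the identity the ratio improves to nearly $0.85$, and the problem is still as hard as Max-Cut (Proposition 2). Over general down-closed sets given by a linear optimization oracle, $1/2$ cannot be exceeded even for an explicit log-stable function (Proposition 3).

We do not claim that $4/7$ is optimal, and we do not improve on $\chi$ under general down-closed constraints.

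### 1.1 Problem Statement

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbf 0,\mathbf 1$ for the all-zero and all-one vectors. The center of the cube is $c=\mathbf 1/2$. For a matrix $L$, $L_S$ is the principal submatrix indexed by $S$, with $\det L_\emptyset=1$, and $\|L\|$ is the operator norm. Logarithms are natural.

We study the problem

$$f^*=\max_{x\in[0,1]^n} f(x). \tag{P}$$

Other boxes reduce to this one by rescaling the coordinates. Guarantees are measured from the baseline

$$f_0=\tfrac12\big(f(\mathbf 0)+f(\mathbf 1)\big).$$

If $f_0\ge0$, and in particular if $f$ is non-negative, then $f(x)-f_0\ge\alpha(f^*-f_0)$ implies $f(x)\ge\alpha f^*$ for $\alpha\in[0,1]$. Double greedy gives $\alpha=1/2$ in this form.

A twice continuously differentiable function is *DR-submodular* if all entries of its Hessian are non-positive. A real polynomial $p$ is *stable* if $p(z)\neq0$ whenever every $z_i$ has positive imaginary part.

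**Definition 1 (Log-stable functions).** A function is *elementary* if it is an affine function plus a finite sum $\sum_k a_k\log p_k$, where $a_k>0$ and each $p_k$ is real stable and positive on $[0,1]^n$.

A continuous function $f$ on $[0,1]^n$, twice differentiable at $c$, is *log-stable* if there are elementary functions $g_m$ such that $g_m\to f$ pointwise, $\nabla g_m(c)\to\nabla f(c)$ and $\nabla^2g_m(c)\to\nabla^2f(c)$.

Log-stable functions form a convex cone. They are DR-submodular by Lemma 1 below, since the diminishing returns inequality survives pointwise limits.

## 2 Motivating Examples

**Softmax extension.** A DPP with kernel $L\succ0$ gives the set $S$ probability proportional to $\det L_S$. Its softmax extension is $f=\log p$, where

$$p(x)=\det\big(I+\operatorname{diag}(x)(L-I)\big).$$

The polynomial $p$ is affine in each variable, and $p(\mathbf 1_S)=\det L_S$. Hence it is positive on the cube. With the symmetric matrix $B=(L-I)(L+I)^{-1}$,

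$$p\big(\tfrac{\mathbf 1+y}{2}\big)=p(c)\,\det\big(I+\operatorname{diag}(y)B\big). \tag{1}$$

If all $\operatorname{Im}y_i>0$, then $\operatorname{diag}(y)^{-1}+B$ has negative definite imaginary part and is nonsingular. So $p$ is stable and $f$ is log-stable.

**Strongly Rayleigh distributions.** A weight function $\mu:2^{[n]}\to\mathbb R_{>0}$ is *strongly Rayleigh* if $g_\mu(z)=\sum_S\mu(S)\prod_{i\in S}z_i$ is stable [10]. Its softmax extension is the logarithm of

$$p(x)=\sum_S\mu(S)\prod_{i\in S}x_i\prod_{i\notin S}(1-x_i).$$

This polynomial is stable because $x\mapsto x/(1-x)$ preserves the upper half-plane.

**Quadratics and mean-field inference.** For $\eta>0$, the polynomial $1-\eta x_ix_j$ is stable, also when $i=j$. Moreover $\eta^{-1}\log(1-\eta x_ix_j)\to-x_ix_j$ as $\eta\to0$. Thus every DR-submodular quadratic is log-stable.

Up to an affine term, $-(x+\eta)\log(x+\eta)$ equals $\int_\eta^\infty[\log(1+x/t)-x/t]\,dt$. Taking Riemann sums and letting $\eta\to0$, for both $x$ and $1-x$, shows that binary entropy is log-stable. The mean-field objective of a pairwise log-submodular model is a DR-submodular quadratic plus binary entropies, so it is log-stable too.

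## 3 Underlying Properties of Log-Stable Maximization

We use centered coordinates $y\in[-1,1]^n$ and set

$$\varphi(y)=f\big(\tfrac{\mathbf 1+y}{2}\big),\qquad \ell=\nabla\varphi(\mathbf 0),\qquad W=-\nabla^2\varphi(\mathbf 0).$$

The entries of $W$ are non-negative, and we read them as edge weights. For $w>0$ define

$$\operatorname{cut}(y)=\tfrac12\sum_{i,j}W_{ij}(1-y_iy_j)\ \ge 0,\qquad Q_w(y)=\langle\ell,y\rangle+w\operatorname{cut}(y).$$

For a DPP, (1) gives $\ell_i=B_{ii}$ and $W_{ij}=B_{ij}^2$. Proofs omitted from this section are in Appendix A.

### 3.1 Properties Along Lines Through the Center

A stable polynomial has only real zeros along the main diagonal. Along other lines its zeros may be complex, but the diagonal controls their moduli.

**Lemma 1.** *Let $f=\log p$, where $p$ is real stable and positive on $[0,1]^n$. Then $f$ is DR-submodular, and there are finitely many reals $b_j\in(-1,1)$ with*

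$$\varphi(t\mathbf 1)=\varphi(\mathbf 0)+\sum_j\log(1+tb_j),\qquad t\in[-1,1].$$

*For each $y\in[-1,1]^n$ there are finitely many $\lambda_j\in\mathbb C$, with $|\lambda_j|<1$, such that*

$$\varphi(ty)=\varphi(\mathbf 0)+\sum_j\log|1+t\lambda_j|\qquad (t\in[-1,1]), \tag{2}$$

$$\sum_j|\lambda_j|^k\le\sum_j|b_j|^k\qquad (k\ge1), \tag{3}$$

$$\langle\ell,y\rangle=\sum_j\lambda_j,\qquad \operatorname{cut}(y)=\tfrac12\Big(\sum_jb_j^2-\sum_j\lambda_j^2\Big)\ \ge\ \sum_j(\operatorname{Im}\lambda_j)^2. \tag{4}$$

The numbers $b_j$ also measure how far the center lies above the baseline:

$$\varphi(\mathbf 0)-f_0=-\tfrac12\sum_j\log(1-b_j^2). \tag{5}$$

If the $|b_j|$ are small, the Taylor model is accurate in every direction. If they are close to one, the model may be poor, but the center is far above the baseline. We balance these two effects separately for each $b_j$.

### 3.2 Relation Between the Taylor Model and the Global Optimum

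Two scalar inequalities are needed. The first bounds the objective from above.

**Lemma 2.** *For every $\lambda\in\mathbb C$ with $|\lambda|<1$,*

$$\log|1+\lambda|\le\operatorname{Re}\lambda+\tfrac{17}{35}(\operatorname{Im}\lambda)^2+U(|\lambda|),\qquad\text{where } U(b)=\tfrac{19}{840}b^2+\tfrac{103}{560}b^4.$$

The second shows that the surplus (5) covers all the error terms.

**Lemma 3.** *Let $M(b)=\sum_{k\ge2}\frac1k(4b/7)^k$. For $0\le b<1$,*

$$M(b)+\tfrac47U(b)\le-\tfrac3{14}\log(1-b^2).$$

**Proposition 1 (Second-Order Local-Global Relation).** *Let $f$ be log-stable. For all $y,y^*\in[-1,1]^n$,*

$$\varphi\big(\tfrac47y\big)\ \ge\ \tfrac47\varphi(y^*)+\tfrac37f_0+\tfrac47\Big[Q_{4/7}(y)-Q_{17/35}(y^*)\Big]. \tag{6}$$

*Proof.* Inequality (6) is linear in $f$, holds with equality for affine $f$, and is preserved by the limits in Definition 1. So we may assume $f=\log p$ as in Lemma 1. Put $\rho=4/7$.

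Apply (2) to $y$ with $t=\rho$ and expand the logarithms. We use (4) for the terms of order one and two, and (3) for the rest:

$$\begin{aligned}\varphi(\rho y)-\varphi(\mathbf 0)&\ge\rho\sum_j\lambda_j-\frac{\rho^2}{2}\sum_j\lambda_j^2-\sum_{k\ge3}\frac{\rho^k}{k}\sum_j|b_j|^k\\&=\rho\,Q_\rho(y)-\sum_jM(|b_j|).\end{aligned} \tag{7}$$

Next apply (2) to $y^*$ with $t=1$. Lemma 2, together with (3) and (4), gives

$$\varphi(y^*)-\varphi(\mathbf 0)\le Q_{17/35}(y^*)+\sum_jU(|b_j|). \tag{8}$$

The $b_j$ are the same in (7) and (8). Lemma 3 and (5) give

$$\sum_j\big[M(|b_j|)+\rho\,U(|b_j|)\big]\le(1-\rho)\big(\varphi(\mathbf 0)-f_0\big).$$

Subtracting $\rho$ times (8) from (7) and applying this bound proves (6). ∎

The two models in (6) have the same linear part, and their cut coefficients have ratio $(17/35)/(4/7)=0.85$. It therefore suffices to optimize the model with no loss in its linear part and a factor $0.85$ in its cut part.

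## 4 Algorithms for Log-Stable Maximization

### 4.1 An Algorithm Based on the Local-Global Relation

The bias-preserving rounding of Raghavendra and Tan has this property. We use their edgewise estimate as a cited result. Their analysis is computer-assisted and gives the slightly larger constant $0.858$; see also [4].

**Fact 1 ([24]).** *Let $v_0,v_1,\dots,v_m$ be unit vectors, and put $\beta_i=\langle v_0,v_i\rangle$. Suppose that*

$$1+s\beta_i+t\beta_j+st\langle v_i,v_j\rangle\ge0\qquad\text{for all } i,j\in[m],\ s,t\in\{\pm1\}. \tag{9}$$

*Write $v_i=\beta_iv_0+(1-\beta_i^2)^{1/2}u_i$ with unit vectors $u_i\perp v_0$. Let $g$ be a standard Gaussian vector and $\Phi$ the standard normal distribution function. Set $\sigma_i=1$ if $\Phi(\langle g,u_i\rangle)\le(1+\beta_i)/2$, and $\sigma_i=-1$ otherwise. Then*

$$\mathbb E\sigma_i=\beta_i,\qquad \Pr[\sigma_i\ne\sigma_j]\ge0.85\cdot\tfrac12\big(1-\langle v_i,v_j\rangle\big).$$

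The optimum of (P) may be fractional, so we represent each coordinate as an average of several signs. This gives the following subroutine, proved in Appendix B.

**Lemma 4.** *Let rational $\ell$, symmetric entrywise non-negative $W$, $w>0$ and $\varepsilon\in(0,1)$ be given. In time polynomial in the input size and $1/\varepsilon$, a randomized algorithm finds $y\in[-1,1]^n$ such that, with probability at least $1-2^{-n}$,*

$$Q_w(y)\ge(1-\varepsilon)\max_{y'\in[-1,1]^n}Q_{0.85w}(y').$$

**Algorithm 1: Shrunken Second-Order Step**

*Input:* $\nabla f(c)$, $\nabla^2f(c)$ and an accuracy $\varepsilon$.

1. Set $\ell=\frac12\nabla f(c)$ and $W=-\frac14\nabla^2f(c)$.
2. Compute $y$ by Lemma 4 with $w=4/7$.
3. Return $x=c+\frac27y$.

**Theorem 1.** *Let $f$ be log-stable, with $\nabla f(c)$ and $\nabla^2 f(c)$ given as rationals. Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $1-2^{-n}$, its output satisfies*

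$$f(x)-f_0\ \ge\ \big(\tfrac47-\varepsilon\big)(f^*-f_0).$$

*Proof.* Let $\hat y$ maximize $Q_{17/35}$ over $[-1,1]^n$, and let $T$ be the maximum. Apply (6) with $y=\hat y$, once with $y^*=\mathbf 1$ and once with $y^*=-\mathbf 1$, and average. Since $\operatorname{cut}(\pm\mathbf 1)=0$, we get

$$f^*\ge\varphi\big(\tfrac47\hat y\big)\ge f_0+\tfrac47Q_{4/7}(\hat y)\ge f_0+\tfrac47T. \tag{10}$$

Now let $y$ be the vector from Step 2, and let $y^*$ maximize $\varphi$. With the stated probability, $Q_{4/7}(y)\ge(1-\varepsilon)T$. Also $Q_{17/35}(y^*)\le T$ and $f(x)=\varphi(4y/7)$. So (6) gives

$$f(x)-f_0\ge\tfrac47(f^*-f_0)-\tfrac47\varepsilon T.$$

The claim follows from (10). ∎

### 4.2 MAP Inference

**Corollary 1.** *Given a rational matrix $L\succ0$ and $\varepsilon\in(0,4/7)$, a randomized algorithm, polynomial in the input size and $1/\varepsilon$, finds a set $S$ such that, with probability at least $1-2^{-n}$,*

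$$\log\det L_S\ \ge\ \big(\tfrac47-\varepsilon\big)\max_{R\subseteq[n]}\log\det L_R+\big(\tfrac3{14}+\tfrac\varepsilon2\big)\log\det L.$$

*In particular, this is a $(4/7-\varepsilon)$-approximation whenever $\det L\ge1$.*

*The same holds for every positive strongly Rayleigh weight function $\mu$ with rational values, given an exact evaluation oracle for $g_\mu$. In that case $\mu(S)$ replaces $\det L_S$, and $\mu(\emptyset)\mu([n])$ replaces $\det L$.*

*Proof.* Let $f=\log p$ be the softmax extension. Since $p$ is affine in each variable, $O(n^2)$ evaluations give $\nabla f(c)$ and $\nabla^2f(c)$ exactly. Run Algorithm 1.

Then, as in [15], move each coordinate in turn to whichever of $0$ and $1$ gives the larger value of $p$. This never decreases $p$, and it ends at a vertex $\mathbf 1_S$. The bound follows from Theorem 1, because $f_0=\frac12\log\det L$.

In the strongly Rayleigh case, $p(x)=g_\mu\big(x/(\mathbf 1-x)\big)\prod_i(1-x_i)$ when all $x_i<1$, with division taken coordinatewise. At other points, $p(x)$ is obtained by interpolating $t\mapsto p(tx)$, which has degree at most $n$. ∎

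## 5 Limits of the Guarantee

Both propositions are proved in Appendix C. The first locates the approximability of weakly interacting DPPs within a narrow interval.

**Proposition 2.** *Fix $\theta\in(0,1/4]$. Consider kernels with $\|(L-I)(L+I)^{-1}\|\le\theta$ and all principal minors at least one.*

*(a) On these kernels, $\max_S\log\det L_S$ has a randomized polynomial-time $(0.85-3\theta-\varepsilon)$-approximation.*

*(b) An $\alpha$-approximation on these kernels yields an $(\alpha-o(1))$-approximation for Max-Cut.*

Consequently, a constant ratio above $16/17$ is NP-hard [17]. Under the Unique Games Conjecture, so is the ratio $0.879$ [19].

The second proposition shows that Theorem 1 cannot extend to arbitrary down-closed sets accessed by linear optimization.

**Proposition 3.** *Fix $\eta\in(0,1/4)$. For even $n$ there is an explicit non-negative DR-submodular quadratic with the following property. Suppose a randomized algorithm accesses a down-closed polytope only through a linear optimization oracle and always returns a feasible point. To guarantee expected ratio $1/2+2\eta$, it needs $\exp(\Omega(\eta^2n))$ oracle calls.*

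## 6 Related Work

**Submodular and DR-submodular maximization.** Double greedy is due to Buchbinder, Feldman, Naor and Schwartz [11], and the matching oracle bound to Feige, Mirrokni and Vondrák [14]. Continuous versions appear in [8, 21].

For down-closed constraints, [7] proved a first-order local-global relation and the ratios $1/4$ and $1/e$. Later work [1, 2, 12] narrowed and then characterized the optimal ratio. Du [13] studies DR-submodular polynomials. Our name for Proposition 1 follows [7], but their relation concerns stationary points and has a different proof.

**Determinant maximization.** Ohsaka [23] showed that unconstrained log-determinant maximization is NP-hard to approximate within a factor $5/4$. Another line of work approximates the determinant itself within $e^{O(k)}$ for solutions of size $k$. It covers cardinality constraints [22], partition matroids [5, 25] and general matroids [26, 27].

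These are additive guarantees for the logarithm, and they are incomparable with ours. They are stronger when the optimum is much larger than $k$, and give no ratio when it is a small multiple of $k$. Concave upper bounds such as Anstreicher's linx bound [3] are used in exact methods.

**Tools.** Semidefinite rounding for cuts originates with Goemans and Williamson [16]. The representation of bivariate stable polynomials comes from Helton and Vinnikov [18], in the form given by Borcea and Brändén [9]. Marcus, Spielman and Srivastava [20] used it to determine signs of derivatives of $\log p$, as we do for the first assertion of Lemma 1. Controlling the Taylor series of a logarithm through the zeros of a polynomial is the basis of Barvinok's interpolation method [6]. The new step here is to charge the entire Taylor remainder to the surplus (5).

## 7 Conclusion

Unconstrained MAP inference for DPPs admits a better approximation ratio than general submodular maximization. The reason is that the zeros of a stable polynomial on the main diagonal control both the error of its Taylor model and the value at the center. Two questions remain open: the optimal ratio over a box, and whether log-stable objectives allow a ratio above $\chi$ under down-closed constraints.

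## References

[1] V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

[2] V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.

[3] K. Anstreicher. Efficient solution of maximum-entropy sampling problems. *Operations Research*, 2020.

[4] P. Austrin, S. Benabbas and K. Georgiou. Better balance by being biased: a 0.8776-approximation for Max Bisection. *ACM Trans. Algorithms*, 2016.

[5] N. Bansal and Y. Xu. Efficient algorithms for subdeterminant maximization under partition matroids. arXiv:2609.18103, 2026.

[6] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[7] A. Bian, K. Y. Levy, A. Krause and J. M. Buhmann. Continuous DR-submodular maximization: structure and algorithms. *NIPS*, 2017.

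[8] Y. Bian, J. M. Buhmann and A. Krause. Optimal continuous DR-submodular maximization and applications to provable mean field inference. *ICML*, 2019.

[9] J. Borcea and P. Brändén. Multivariate Pólya–Schur classification problems in the Weyl algebra. *Proc. London Math. Soc.*, 2010.

[10] J. Borcea, P. Brändén and T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 2009.

[11] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.*, 2015.

[12] S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

[13] D. Du. Concave roofs and downward recovery for DR-submodular polynomial maximization. arXiv:2610.04027, 2026.

[14] U. Feige, V. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.

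[15] J. Gillenwater, A. Kulesza and B. Taskar. Near-optimal MAP inference for determinantal point processes. *NIPS*, 2012.

[16] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.

[17] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

[18] J. W. Helton and V. Vinnikov. Linear matrix inequality representation of sets. *Comm. Pure Appl. Math.*, 2007.

[19] S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.

[20] A. Marcus, D. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 2015.

[21] R. Niazadeh, T. Roughgarden and J. Wang. Optimal algorithms for continuous non-monotone submodular and DR-submodular maximization. *JMLR*, 2020.

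[22] A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.

[23] N. Ohsaka. Some inapproximability results of MAP inference and exponentiated determinantal point processes. *JAIR*, 2022.

[24] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[25] Y. Sun and J. Vondrák. Determinant maximization subject to a partition matroid constraint via stable distributions. arXiv:2609.17407, 2026.

[26] An $e^{2d}$-approximation algorithm for determinant maximization under matroid constraints. arXiv:2612.36209, 2026.

[27] Iterative rounding for determinant maximization and real stable polynomials. arXiv:2612.11506, 2026.

# Appendix

## A Proofs for Properties

### A.1 Proof of Lemma 1

We use the following theorem. For DPPs it can be avoided, since (1) already provides a determinantal representation.

**Fact 2 ([9, Corollary 6.7], based on [18]).** *Every real stable polynomial in two variables of degree $d\ge1$ equals $\pm\det(A_0+uA_1+vA_2)$ for some $d\times d$ Hermitian matrices with $A_1,A_2\succeq0$.*

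Let $P(y)=p((\mathbf 1+y)/2)$, which is real stable. Fix $z\in[-1,1]^n$ and vectors $a,a'\ge\mathbf 0$. The polynomial $(u,v)\mapsto P(z+ua+va')$ is nonzero at the origin. It is stable: this is immediate when $a+a'$ is strictly positive, and follows in general from Hurwitz's theorem.

If this polynomial is nonconstant, apply Fact 2. The matrix $A_0$ is invertible. Put $V=[A_1^{1/2}\ \ A_2^{1/2}]$ and $H=V^*A_0^{-1}V$. Let $\Pi$ and $\Pi'$ be the projections onto the first and last $d$ coordinates. The identity $\det(I+XY)=\det(I+YX)$ gives

$$P(z+ua+va')=P(z)\det\big(I+H(u\Pi+v\Pi')\big), \tag{11}$$

where $H$ is Hermitian. In the constant case, (11) holds with $H=0$.

The mixed derivative of the logarithm of (11) at $u=v=0$ is

$$-\operatorname{tr}(H\Pi H\Pi')=-\|\Pi H\Pi'\|_F^2\le0.$$

Taking $a=e_i$ and $a'=e_j$, with $i=j$ allowed, proves DR-submodularity.

Now take $z=\mathbf 0$, $a=(\mathbf 1+y)/2$ and $a'=(\mathbf 1-y)/2$. Let $J=\Pi-\Pi'$. Setting $(u,v)=(t,t)$ and $(u,v)=(t,-t)$ in (11) gives

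$$P(t\mathbf 1)=P(\mathbf 0)\det(I+tH),\qquad P(ty)=P(\mathbf 0)\det(I+tHJ).$$

Let $b_j$ be the nonzero eigenvalues of $H$. They are real. By the first identity they do not depend on $y$. They lie in $(-1,1)$ because $P(t\mathbf 1)>0$ for $t\in[-1,1]$.

Let $\lambda_j$ be the eigenvalues of $HJ$. The second identity gives (2). Since $J$ is unitary, the nonzero singular values of $HJ$ are the $|b_j|$. Hence $|\lambda_j|<1$, and (3) is Weyl's inequality between eigenvalues and singular values.

Differentiating the logarithms of the two identities at $t=0$ gives

$$\langle\ell,y\rangle=\sum_j\lambda_j,\qquad y^\top Wy=\sum_j\lambda_j^2,\qquad \mathbf 1^\top W\mathbf 1=\sum_jb_j^2.$$

These prove the equalities in (4). The inequality in (4) follows from $(\operatorname{Im}\lambda)^2=\frac12\big(|\lambda|^2-\operatorname{Re}(\lambda^2)\big)$ and (3) with $k=2$. ∎

### A.2 Proof of Lemma 2

Put $v=17/35$, $q=|\lambda|^2$ and $\delta=|1+\lambda|^2-1>-1$. Then

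$$\operatorname{Re}\lambda=\tfrac12(\delta-q),\qquad(\operatorname{Im}\lambda)^2=q-\tfrac14(\delta-q)^2.$$

Twice the right side of the claimed inequality minus twice the left side equals

$$\Delta=\delta-\log(1+\delta)-\frac v2\delta^2+\Big(v\delta+\frac1{60}\Big)q+\frac{q^2}8.$$

We show that $\Delta\ge0$.

**Case $\delta\ge0$.** We have $\delta-\log(1+\delta)=\int_0^\delta\frac{t}{1+t}\,dt\ge\frac{\delta^2}{2(1+\delta)}$. Therefore

$$\Delta\ge\frac\delta2\Big[\frac{\delta}{1+\delta}-v(\delta-2q)\Big].$$

If $\delta\le1$, the bracket is at least $\delta/2-v\delta\ge0$. If $\delta>1$, it is at least $1/2-v>0$, because $\delta-2q\le2|\lambda|-|\lambda|^2\le1$.

**Case $\delta=-d$ with $0<d<1$.** The series of $-\log(1-d)$ gives

$$\Delta\ge\frac9{35}d^2+\frac{d^3}3+\frac{d^4}4-\Big(vd-\frac1{60}\Big)q+\frac{q^2}8.$$

If $vd\le1/60$, every term is non-negative. Otherwise $d>1/30$. Minimizing over $q$, the last two terms sum to at least

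$$-2\Big(vd-\frac1{60}\Big)^2=-\frac{578}{1225}d^2+\frac{17}{525}d-\frac1{1800}.$$

The inequality $(d-\frac1{30})(d-\frac14)^2\ge0$ gives

$$\frac{d^3}3\ge\frac8{45}d^2-\frac{19}{720}d+\frac1{1440}.$$

The coefficients satisfy

$$\frac9{35}+\frac8{45}-\frac{578}{1225}>-\frac1{27},\qquad\frac{17}{525}-\frac{19}{720}>\frac4{729},\qquad\frac1{1440}>\frac1{1800}.$$

Hence

$$\Delta\ge\frac{d^4}4-\frac{d^2}{27}+\frac{4d}{729}=\frac d4\Big(d-\frac29\Big)^2\Big(d+\frac49\Big)\ge0.\qquad∎$$

### A.3 Proof of Lemma 3

Let $\rho=4/7$. Write the right side minus the left side as $E(b)=\sum_{k\ge2}e_kb^k$. For odd $k$ we have $e_k=-\rho^k/k$. For even $k\ge6$ we have $e_k=(3/7-\rho^k)/k$. The remaining coefficients are

$$e_2=\frac3{14}-\frac{\rho^2}2-\frac{19}{1470},\qquad e_4=\frac3{28}-\frac{\rho^4}4-\frac{103}{980}.$$

Evaluating these rational numbers gives the following lower bounds.

| Coefficient | $e_2$ | $e_3$ | $e_4$ | $e_5$ | $e_6+e_7$ | $e_8+e_9$ | $e_{10}+e_{11}$ |
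|---|---|---|---|---|---|---|---|
| Lower bound, in units of $10^{-5}$ | $3809$ | $-6220$ | $-2462$ | $-1219$ | $6278$ | $5142$ | $4229$ |

For $j\ge3$,

$$e_{2j}b^{2j}+e_{2j+1}b^{2j+1}\ge(e_{2j}+e_{2j+1})b^{2j}\ge0.$$

The case $b=0$ is trivial. For $b>0$ put $q=b^2$. Then

$$10^5E(b)/b^2\ge3809-6220b-2462q-1219bq+6278q^2+5142q^3+4229q^4.$$

Since $(b-5/8)^2\ge0$, we have $b\le\frac45q+\frac5{16}$. Substituting this in the two terms that contain $b$, the right side is at least

$$h(q)=1865-7819q+5302q^2+5142q^3+4229q^4.$$

The function $h$ is convex on $[0,1]$, with $h(2/5)>23$ and $-27<h'(2/5)<0$. Its tangent at $2/5$ gives $h(q)>23-27\cdot\frac35>0$ on $[0,1]$. ∎

## B Proofs for Algorithms

### B.1 Proof of Lemma 4

Let $\kappa=0.85$. Let $\hat y$ maximize $Q_{\kappa w}$ over $[-1,1]^n$, with value $T$. Evaluating at $\operatorname{sign}(\ell)$ and at $\mathbf 0$ shows

$$T\ge\|\ell\|_1,\qquad T\ge\tfrac12\kappa w\sum_{i,j}W_{ij}. \tag{12}$$

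If $T=0$, the model vanishes and any $y$ will do. So assume $T>0$. Since $\operatorname{cut}$ is even, $\langle\ell,\hat y\rangle\ge0$. For the same reason, every $y\in[-1,1]^n$ satisfies

$$Q_w(y)\le\kappa^{-1}\big(|\langle\ell,y\rangle|+\kappa w\operatorname{cut}(y)\big)\le T/\kappa. \tag{13}$$

**Relaxation.** Let $N=\lceil4/\varepsilon\rceil$. Introduce signs $\sigma_{ia}$ for $i\in[n]$ and $a\in[N]$, and set $y_i=\frac1N\sum_a\sigma_{ia}$. Consider the semidefinite program that maximizes

$$\sum_{i,a}\frac{\ell_i}N\langle v_0,v_{ia}\rangle+\kappa w\sum_{i,j,a,a'}\frac{W_{ij}}{N^2}\cdot\frac{1-\langle v_{ia},v_{ja'}\rangle}2 \tag{14}$$

over unit vectors satisfying (9). Each choice of signs gives a feasible solution $v_{ia}=\sigma_{ia}v_0$ of value $Q_{\kappa w}(y)$.

Choose the signs independently with $\mathbb E\sigma_{ia}=\hat y_i$. Then

$$\mathbb Ey_i=\hat y_i,\qquad\mathbb Ey_iy_j=\hat y_i\hat y_j\ \ (i\ne j),\qquad1-\mathbb Ey_i^2=\big(1-\tfrac1N\big)(1-\hat y_i^2).$$

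Together with $\langle\ell,\hat y\rangle\ge0$, this shows that the optimum of (14) is at least $(1-\varepsilon/4)T$.

**Rounding.** Apply Fact 1 to a feasible solution of (14). The linear term is preserved in expectation, and all the weights $W_{ij}$ are non-negative. So $\mathbb EQ_w(y)$ is at least the value of that solution.

The identity Gram matrix is strictly feasible. By (12), the absolute values of the objective coefficients sum to $O(T)$. Hence solving and sampling with polynomially many bits of precision loses at most $\varepsilon T/4$. We obtain

$$\mathbb EQ_w(y)\ge(1-\varepsilon/2)T.$$

By (13), one trial gives $Q_w(y)\ge(1-\varepsilon)T$ with probability at least $\kappa\varepsilon/2$. Return the best of $O(n/\varepsilon)$ independent trials. ∎

## C Proofs for the Limits

### C.1 Proof of Proposition 2

**(a)** Let $f$ be the softmax extension, and put $G=f^*-f_0$. By (1), the $b_j$ of Lemma 1 are eigenvalues of $B$, so $|b_j|\le\theta$.

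Let $a=\varphi(\mathbf 0)-\frac12\sum_jb_j^2$. Equation (5) gives $a\ge f_0$ and $\sum_jb_j^2\le2G$. Expanding (2) at $t=1$ and using (3) and (4), we get for every $y$

$$|\varphi(y)-a-Q_1(y)|\le\frac{\theta}{3(1-\theta)}\sum_jb_j^2\le\theta G.$$

A maximizer of $Q_1$ has non-negative linear part, so $\max Q_{0.85}\ge0.85\max Q_1$. Lemma 4 with $w=1$ therefore finds $y$ with $Q_1(y)\ge\alpha\max Q_1$, where $\alpha=0.85(1-\varepsilon)$. Then

$$\varphi(y)-f_0\ge\alpha\big(a-f_0+\max Q_1\big)-\theta G\ge(\alpha-2\theta)G.$$

Round to a set as in Corollary 1. Since $f_0\ge0$, the claim follows.

**(b)** Take a graph on $n$ vertices with at least one edge, adjacency matrix $A$ and degree matrix $D$. Let $\partial S$ be the set of edges leaving $S$. Put $t=n^{-7}$ and

$$L=I+tA+\tfrac12t^2D+t^2n^{-2}I.$$

Then $\|L-I\|\le2tn$, so $L\succ0$ and the norm condition holds for large $n$. Expanding the logarithm to second order gives, uniformly in $S$,

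$$\log\det L_S=t^2\big(\tfrac12|\partial S|+n^{-2}|S|\big)+O(t^3n^4).$$

The error is $O(t^2n^{-3})$, and it is zero for $S=\emptyset$. So for large $n$ and all $S$,

$$\tfrac12|\partial S|\le t^{-2}\log\det L_S\le\tfrac12|\partial S|+\tfrac2n.$$

All principal minors are therefore at least one. An $\alpha$-approximate set gives a cut of at least $\alpha-4/n$ times the maximum. ∎

### C.2 Proof of Proposition 3

Let $n=2m$ and $k=\lceil\eta n\rceil$. Define

$$f(x)=\sum_{j=1}^m\big(x_{2j-1}+x_{2j}-2x_{2j-1}x_{2j}\big),\qquad \mathcal P_0=\Big\{x\in[0,1]^n:\sum_i(x_i-\tfrac12)_+\le\tfrac k2\Big\}.$$

Each summand of $f$ lies in $[0,1]$ and equals $\frac12-2(x_{2j-1}-\frac12)(x_{2j}-\frac12)$. Hence $f(x)\le\frac m2+\sum_i(x_i-\frac12)_+$, which is at most $(m+k)/2$ on $\mathcal P_0$.

Let $S$ contain one element of each pair, chosen independently and uniformly. The polytope $\mathcal P_S=\operatorname{conv}(\mathcal P_0\cup[\mathbf 0,\mathbf 1_S])$ is down-closed, and its optimum is $f(\mathbf 1_S)=m$.

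Fix a query vector $g$. We compare its maxima over $\mathcal P_0$ and $\mathcal P_S$. Both sets are down-closed, so we may assume $g\ge\mathbf 0$. Write $g(X)=\sum_{i\in X}g_i$. Let $R$ index the $k$ largest entries of $g$, and let $\tau$ be the smallest of them. The maximum over $\mathcal P_0$ is at least $g(R)+\frac12g([n]\setminus R)$.

By Hoeffding's inequality, except with probability $2e^{-k^2/(4n)}$, both

$$|R\setminus S|\ge\tfrac k4\qquad\text{and}\qquad g(S\setminus R)\le\tfrac12g([n]\setminus R)+\tfrac{\tau k}4$$

hold. They imply $g(S)\le g(R)+\frac12g([n]\setminus R)$. In that event an optimal answer for $\mathcal P_0$ is also optimal for $\mathcal P_S$.

Let the oracle for $\mathcal P_S$ return the answer of a fixed oracle for $\mathcal P_0$ whenever that answer is optimal. Consider an algorithm making at most $r$ calls. Its queries on $\mathcal P_0$ are independent of $S$. With the same random bits, its runs on $\mathcal P_0$ and $\mathcal P_S$ therefore coincide except with probability $2re^{-\eta^2n/4}$. When they coincide, the output lies in $\mathcal P_0$. So for some $S$ the expected ratio is at most

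$$\tfrac12+\eta+\tfrac1n+2re^{-\eta^2n/4}.$$

Reaching $1/2+2\eta$ requires $r=\exp(\Omega(\eta^2n))$. ∎
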